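# When Resampling Compounds: A Sharp Trust-Region Threshold for Turn-Taking LLM Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

TeamTR (Xie et al., 2026a) fine-tunes a turn-taking team of $n$ language models one agent at a time. It resamples rollouts before each update, because its certificate carries a penalty linear in $n$ with resampling and quadratic without it. We determine the true worst-case growth in $n$ at a fixed discount $\gamma\in(1/2,1)$ and a fixed radius $\delta$. We assume bounded rewards, exact population surrogates, a fixed update order, and a router that may read the context.

When $\delta$ bounds the average KL per message of the updated agent, as in TeamTR's monitor, there is an explicit critical radius $\delta_c$, asymptotic to $2(1-\gamma)^2$ as $\gamma\to1$. The optimal penalty for resampled surrogates is bounded in $n$ for $\delta\le\delta_c$, and is $\Theta(n^{\log_2(2\gamma)})$ for every $\delta>\delta_c$. The penalty for stale surrogates is always bounded in $n$. Above the threshold, we construct large teams in which the resampled surrogate endorses every update, every update lowers the return, and the stale surrogates predict the total loss with vanishing error. A uniformly random update order makes the expected penalty bounded in $n$ at every radius.

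## 1 Introduction

Multi-agent LLM systems often consist of several models that take turns writing to a shared context. Updating one model changes the contexts that the others see. Xie et al. (2026a) bound the effect of this shift on a stage of $n$ sequential updates. Their penalty is $O(n^2\sqrt\delta)$ for surrogates evaluated on stage-start rollouts, and $O(n\sqrt\delta)$ when rollouts are resampled before each update. This comparison motivates their algorithm, TeamTR.

Both estimates are upper bounds. We ask how far they can be improved when the discount and radius stay fixed and the team grows. Neither is tight in this regime, and for large enough radii the comparison is reversed.

The reason is a quantity that we call the *load* of a stage. Record each agent's share of the conversation at the moment it is updated, and add up these shares. Shares measured under a single team sum to one. Resampling measures them under $n$ different teams, so their sum can be much larger. Each message carries some evidence about whether its author has been updated. A fixed router can use this evidence to binary-search for the agent in training, and give that agent the floor.

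This search competes with discounting. Messages that change by $x$ in total variation multiply the load per level of search by $\gamma(1+x)$. The critical change is therefore $\rho=(1-\gamma)/\gamma$, and the critical radius $\delta_c$ is the least KL that permits it. With $\theta=\log_2(2\gamma)$, the worst-case rates are as follows.

| Quantity | $\delta<\delta_c$ | $\delta=\delta_c$ | $\delta>\delta_c$ | Xie et al. (2026a) |
|---|---|---|---|---|
| Penalty, resampled surrogates | $O(1)$ | $O(1)$ | $\Theta(n^\theta)$ | $O(n)$ |
| Penalty, stale surrogates | $O(1)$ | $O(1)$ | $O(1)$ | $O(n^2)$ |
| Total gap between the surrogates | $O(1)$ | $\Theta(\log^2n)$ | $\Theta(n^\theta)$ | $O(n^2)$ |
| Load | $\Theta(1)$ | $\Theta(\log^2n)$ | $\Theta(n^\theta)$ | not studied |

*Table 1. Growth in $n$ for fixed $\gamma\in(1/2,1)$ and fixed per-message radius $\delta$, with bounded rewards, exact advantages, a fixed order, and arbitrary context-dependent routers.*

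In the setting of Table 1, our contributions are the following.

- We bound the worst-case load above and below at every radius, including the window $|\delta-\delta_c|\asymp\log^{-2}n$. Below the threshold we find its exact limit (Sec. 3.3).
- We show that the optimal resampled penalty jumps from bounded to $\Theta(n^\theta)$ just above $\delta_c$. We give a stage in which resampling misjudges every update (Sec. 3.4).
- We show that replacing the fixed order by a random one keeps the expected load below $1/(1-\gamma)$. Our bound is exact when no trust region is imposed (Sec. 4).

## 2 Related Work

**Trust-region certificates.** We use the performance difference identity of Kakade and Langford (2002) and the occupancy bound of Achiam et al. (2017). Li et al. (2025) and Qi et al. (2026) sharpen the horizon dependence of such bounds for a single LLM. Liu and Xiong (2026) expand the performance difference into interactions between decisions and control these by visit counts. The reward in our example uses a second-order interaction of their kind. These bounds compare two policies, whereas the load concerns a chain of $n+1$ teams.

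**Sequential updates in multi-agent RL.** HATRPO (Kuba et al., 2022), A2PO (Wang et al., 2023) and SAT (Xie et al., 2026b) add up per-agent penalties under statewise divergence constraints. TeamTR treats turn-taking teams under averaged constraints, and supplies our model and both surrogates. At equal radii, all of these stage bounds grow at least linearly in $n$. We know of no earlier matching lower bound or critical radius for turn-taking teams.

**Search, coupling and critical windows.** Our router performs a noisy binary search (Horstein, 1963; Gretta and Price, 2023). Ordering a binary tree from left to right is also a classical device for rearranged Haar series; see Karagulyan (2019) and the references there. Our upper bounds track disagreements in a maximal coupling, in the spirit of van den Berg and Maes (1994). The scales $\log^{-2}n$ and $\exp(-c/\sqrt{\delta-\delta_c})$ have analogues for fronts with a cutoff and killed branching random walks (Brunet and Derrida, 1997; Gantert et al., 2011). We use none of their theorems. Here the budget that limits the search is itself proportional to the traffic that the search creates.

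## 3 Theoretical Framework

Throughout, $\gamma\in(1/2,1)$ is fixed, and
$$\rho=\frac{1-\gamma}{\gamma}\in(0,1),\qquad \theta=\log_2(2\gamma)\in(0,1).$$
The positive constants $c,C,C_0,C_1,\dots$ depend only on $\gamma$. Constants inside $O$, $\Omega$ and $\Theta$ may also depend on $\delta$.

### 3.1 Turn-taking teams and their load

Consider a discounted MDP with countably many contexts and messages, and rewards $|r|\le1$. A fixed router assigns a speaker $j(s)\in\{1,\dots,n\}$ to each context $s$. Let $S_i=\{s:j(s)=i\}$. The speaker's message law at $s$ is $p_s$ before its update and $q_s$ afterwards. We call these data a *stage*.

Until Section 4, agents are updated in the order $1,\dots,n$. The intermediate team $\pi^i$ uses $q_s$ if $j(s)\le i$ and $p_s$ otherwise. Its return is $J(\pi^i)$, and its occupancy is $d^i(s)=(1-\gamma)\sum_t\gamma^t\Pr_{\pi^i}(s_t=s)$. The **load** is
$$\Lambda=\sum_{i=1}^n w_i,\qquad w_i=d^{i-1}(S_i).$$

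Let $A_{\max}\le2/(1-\gamma)$ bound the absolute advantages of all intermediate teams. The resampled and stale surrogates are
$$L_i^{\rm seq}=\frac{\mathbb E_{s\sim d^{i-1},\,a\sim\pi^i}A^{\pi^{i-1}}(s,a)}{1-\gamma},\qquad L_i^{\rm stale}=\frac{\mathbb E_{s\sim d^{0},\,a\sim\pi^i}A^{\pi^{i-1}}(s,a)}{1-\gamma}.$$
These are the surrogates of Xie et al. (2026a) with exact advantages. For $\bullet\in\{{\rm seq},{\rm stale}\}$, define the overshoot and the total gap by
$$P^\bullet=\sum_iL_i^\bullet-\big(J(\pi^n)-J(\pi^0)\big),\qquad \Delta=\sum_i\big|L_i^{\rm seq}-L_i^{\rm stale}\big|.$$

### 3.2 Per-message trust regions

Write $\kappa(s)=D_{\rm KL}(p_s\Vert q_s)$ and $\tau(s)=D_{\rm TV}(p_s,q_s)$. TeamTR's monitor averages log-likelihood ratios over the messages of the agent being updated. Interpret $\gamma$ as the probability that an episode continues after a message. The population form of the monitored constraint is then
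$$\sum_{s\in S_i}d^{i-1}(s)\kappa(s)\le\delta\,w_i\qquad\text{for all }i.\tag{M}$$
The theorems of Xie et al. (2026a) assume the weaker, unnormalized condition (U), in which $\delta w_i$ is replaced by $\delta$. We work with (M) and treat (U) in Corollary 3.6.

Let $\Lambda_n(\delta)$, $\Delta_n(\delta)$ and $P_n^\bullet(\delta)$ be the suprema over $n$-agent stages satisfying (M). Thus $P_n^\bullet(\delta)$ is the smallest penalty for which
$$J(\pi^n)-J(\pi^0)\ge\sum_iL_i^\bullet-\text{penalty}$$
holds for every such stage.

The threshold is expressed through the optimal form of Pinsker's inequality (Vajda, 1970; Fedotov et al., 2003). With $\mathrm{kl}$ the Bernoulli divergence, put
$$\varphi(x)=\min_{0<v\le1-x}\mathrm{kl}(v+x\Vert v)\quad(0\le x<1),\qquad\varphi(1)=\infty.$$

**Lemma 3.1 (Standard properties of $\varphi$).** Any two laws satisfy $D_{\rm KL}\ge\varphi(D_{\rm TV})$. The function $\varphi$ is a convex increasing bijection from $[0,1)$ to $[0,\infty)$. It is smooth with $\varphi''>0$ on $(0,1)$, and
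$$2x^2\le\varphi(x)\le\min\Big\{\log\frac1{1-x},\ x\log\frac{1+x}{1-x}\Big\}.$$

Define
$$\delta_c=\varphi(\rho),\qquad\eta=\delta-\delta_c,\qquad\alpha=\varphi^{-1}(\delta)\le\sqrt{\delta/2}.$$
Lemma 3.1 gives $\delta_c\sim2(1-\gamma)^2$ as $\gamma\to1$.

**Lemma 3.2 (Certificate in terms of the load).** Every stage satisfies
$$|P^{\rm stale}|\le\frac{2A_{\max}}{1-\gamma},\qquad\max\{|P^{\rm seq}|,\Delta\}\le\frac{A_{\max}(1+\Lambda)}{1-\gamma}.$$
Under (M),
$$J(\pi^n)-J(\pi^0)\ge\sum_iL_i^{\rm seq}-\frac{\sqrt2\,\gamma A_{\max}}{(1-\gamma)^2}\,\Lambda\sqrt\delta.\tag{1}$$

Inequality (1) is Theorem 3.6 of Xie et al. (2026a), for exact advantages and equal radii, with $\Lambda$ in place of $n$. The bound on $P^{\rm stale}$ is too crude to certify improvement, but it shows that this penalty is bounded in $n$. Both lemmas are proved in Appendix A.

### 3.3 The phase transition

For $\beta>0$, with the convention $1/0=\infty$, set
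$$\Psi_\beta=1+\min\Big\{\log^2n,\frac1{|\eta|}\Big\}+\begin{cases}n^\theta e^{-\beta/\sqrt\eta},&\eta>0,\\0,&\eta\le0.\end{cases}$$

**Theorem 3.3 (Worst-case load and gap).** For all $n\ge1$ and $\delta>0$,
$$c\,\Psi_C\le\Lambda_n(\delta)\le C\,\Psi_c.$$
The same bounds hold for $1+\Delta_n(\delta)$. If $\delta<\delta_c$, then
$$\sup_n\Lambda_n(\delta)=\lim_{n\to\infty}\Lambda_n(\delta)=\frac{\rho}{\rho-\alpha}.\tag{2}$$

The exponent takes its full value $\theta$ as soon as $\delta$ exceeds $\delta_c$. The early levels of a search carry little of the load, so an averaged constraint lets their messages be almost noiseless. About $\eta^{-1/2}$ further levels, run near the critical rate, leave enough unused budget to pay for them.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 3.4 Optimal penalties and a failure of resampling

**Theorem 3.4 (Optimal resampled penalty).** If $\delta\le\delta_c$, every stage satisfying (M) has
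$$\sum_i\big|L_i^{\rm seq}-J(\pi^i)+J(\pi^{i-1})\big|\le\frac{2A_{\max}}{1-\gamma}.$$
For each fixed $\delta>\delta_c$, we have $P_n^{\rm seq}(\delta)=\Theta(n^\theta)$.

At $\delta=\delta_c$ the penalty stays bounded even though the load diverges. Above $\delta_c$, the error can change the sign of every surrogate.

**Theorem 3.5 (Resampling can misjudge every update).** Fix $\delta>\delta_c$. For all sufficiently large $n$, some stage satisfying (M) has the following properties.

1. Every update strictly lowers the return, and $J(\pi^n)-J(\pi^0)\le-1/4$.
2. Every $L_i^{\rm seq}$ is positive, and $\sum_iL_i^{\rm seq}=\Omega(n^\theta)$. Each update uniquely maximizes its resampled surrogate over the mixtures $(1-\lambda)p+\lambda q$, $\lambda\in[0,1]$.
3. $|P^{\rm stale}|=O(n^{\theta-1})$, and $L_i^{\rm stale}<0$ for all but $O(n^\theta)$ agents.

**Corollary 3.6 (Other trust regions).**

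1. Under (U), for every fixed $\delta>0$, the optimal resampled penalty is $\Theta(n^\theta)$ and the three properties of Theorem 3.5 are attained for all large $n$.
2. Under the statewise cap $\sup_s\kappa(s)\le\delta$, the optimal resampled penalty is bounded in $n$ if and only if $\delta\le\delta_c$.

Under the hypothesis of Xie et al. (2026a), the factor $n$ in their certificate can therefore be lowered to $n^\theta$, and no further, at fixed $\gamma$ and $\delta$.

## 4 Algorithm

Our lower bounds use a router built for a known update order. TeamTR leaves the order free, which suggests the following version of its stage.

> **Algorithm 1: Random-order stage.**
> 1. Draw a uniform permutation $\sigma$, independently of the environment and the current team.
> 2. For $i=1,\dots,n$, collect rollouts under $\pi^{i-1}$ and update agent $\sigma(i)$, without using the order of the remaining agents.

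Formally, the new policy of $\sigma(i)$ is a function of $\sigma(1),\dots,\sigma(i)$ and of training randomness independent of $\sigma$. Now $w_i=d^{i-1}(S_{\sigma(i)})$.

**Theorem 4.1 (Load under a random order).** For every router and every such update rule,
$$\mathbb E\Lambda\le\frac1{1-\gamma}\Big(1-\prod_{k=1}^n\Big(1-\frac{1-\gamma}k\Big)\Big)<\frac1{1-\gamma}.$$
For every $n$, the first inequality is an equality for some router and update rule when no trust region is imposed.

The proof is in Appendix D. By (1), updates satisfying (M) then have an expected penalty of at most $\sqrt2\gamma A_{\max}\sqrt\delta/(1-\gamma)^3$, for all $n$ and $\delta$.

## 5 Consequences for the TeamTR Setup

Xie et al. (2026a) use $\delta=0.01$. With mean episode length $H=1/(1-\gamma)$ messages, we have $\rho=1/(H-1)$. Lemma 3.1 gives $\varphi(1/14)>0.01>\varphi(1/15)$. Their radius is therefore subcritical for $2<H\le15$ and supercritical for $H\ge16$. At $H=10$, equations (1) and (2) replace the factor $n$ by a number below $2.8$, for every router.

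Their experiments use a round-robin router. Speaking shares then do not depend on the policies, so $\Lambda=1$ in our model. Our lower bounds concern the context-dependent routers that their theory also allows. They neither contradict nor explain the reported measurements.

## 6 Conclusion and Limitations

At a fixed discount and radius, the stale penalty of a turn-taking team is bounded in its size. With a fixed order and the per-message constraint, the worst-case resampled penalty is bounded exactly when $\delta\le\delta_c$. Randomizing the order removes the growth in expectation.

**Limitations.** Our results are worst-case statements about population quantities with exact advantages. Except in the explicit formulas, we do not optimize the dependence on $\gamma$, and the team sizes needed in Theorem 3.5 can be very large. The updates in that theorem are optimal within a one-parameter class, not over all policies. We do not determine the leading constant of $\Lambda_n(\delta_c)$.

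## Guide to the Appendix

| Result | Proof |
|---|---|
| Lemmas 3.1 and 3.2 | A |
| Theorem 3.3 | B.2 (upper bounds), C.3 (lower bounds) |
| Theorem 3.4 | B.3 (upper bounds), C.4 (lower bound) |
| Theorem 3.5 and Corollary 3.6 | C.4 |
| Theorem 4.1 | D |

## A Divergences and Certificates

### A.1 Proof of Lemma 3.1

Data processing, applied to an event that attains the total variation, gives $D_{\rm KL}\ge\varphi(D_{\rm TV})$. The lower bound on $\varphi$ is Pinsker's inequality. The upper bounds come from $v=1-x$ and $v=(1-x)/2$.

The second derivative of $\mathrm{kl}(u\Vert v)$ in a nonzero direction $(\dot u,\dot v)$ is
$$u\Big(\frac{\dot u}u-\frac{\dot v}v\Big)^2+(1-u)\Big(\frac{\dot u}{1-u}-\frac{\dot v}{1-v}\Big)^2,$$
which is positive when $u\ne v$.

Fix $0<x<1$. The function $v\mapsto\mathrm{kl}(v+x\Vert v)$ tends to $\infty$ as $v\downarrow0$, and its derivative tends to $+\infty$ as $v\uparrow1-x$. It therefore has a unique interior minimizer $v(x)$, which is smooth by the implicit function theorem. Then $\varphi''(x)$ is the displayed form in the direction $(1+v',v')$, so it is positive.

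The bounds give continuity at $0$. Hence $\varphi$ is convex and strictly increasing. Finally, $\varphi(x)\ge x\log\frac1{1-x}-\log2\to\infty$ as $x\uparrow1$. ∎

We will use the remainder $B(x)=\varphi(x)-\delta_c-\varphi'(\rho)(x-\rho)$. The ratio $B(x)/(x-\rho)^2$ extends to a positive continuous function on $[0,1)$ that diverges at $1$. Therefore
$$B(x)\ge c(x-\rho)^2\ \text{ on }[0,1],\qquad B(x)\le C(x-\rho)^2\ \text{ on }\Big[\frac\rho2,\frac{1+\rho}2\Big].\tag{3}$$

### A.2 Proof of Lemma 3.2

For $s\in S_i$, put $f(s)=\mathbb E_{a\sim q_s}A^{\pi^{i-1}}(s,a)$. This advantage has mean zero under $p_s$, so
$$|f(s)|\le A_{\max}\min\{1,2\tau(s)\}.$$
Outside $S_i$, the teams $\pi^i$ and $\pi^{i-1}$ agree and the mean advantage vanishes.

The performance difference identity is $J(\pi')-J(\pi)=\frac1{1-\gamma}\mathbb E_{s\sim d^{\pi'},a\sim\pi'}A^\pi(s,a)$. Consequently,
$$\frac1{1-\gamma}\sum_{s\in S_i}d(s)f(s)=\begin{cases}L_i^{\rm seq},&d=d^{i-1},\\L_i^{\rm stale},&d=d^0,\\J(\pi^i)-J(\pi^{i-1}),&d=d^i.\end{cases}\tag{4}$$
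Since the sets $S_i$ are disjoint,
$$\sum_i|L_i^{\rm seq}|\le\frac{A_{\max}\Lambda}{1-\gamma},\qquad\sum_i|L_i^{\rm stale}|\le\frac{A_{\max}}{1-\gamma}.$$
The identity also gives $|J(\pi^n)-J(\pi^0)|\le A_{\max}/(1-\gamma)$. This proves the first two bounds.

Let $X_i=\sum_{s\in S_i}d^{i-1}(s)\tau(s)$. Under (M), Lemma 3.1 and Jensen's inequality give
$$X_i\le\alpha w_i.\tag{5}$$
Achiam et al. (2017) prove that
$$\|d^{\pi'}-d^\pi\|_1\le\frac{2\gamma}{1-\gamma}\,\mathbb E_{s\sim d^\pi}D_{\rm TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big).$$
By (4), the error of $L_i^{\rm seq}$ is thus at most $2\gamma A_{\max}X_i/(1-\gamma)^2$. Summing over $i$ and using (5) gives (1). ∎

## B Upper Bounds by a Branching Coupling

### B.1 Running all intermediate teams together

A *particle* is a pair $(s,I)$, where $s$ is a context and $I\subseteq\{0,\dots,n\}$ is a nonempty interval of team indices. Start from the single particle $(s_0,\{0,\dots,n\})$.

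At a particle with speaker $j$, the teams in $I_{\rm old}=I\cap[0,j-1]$ use $p_s$, and those in $I_{\rm new}=I\cap[j,n]$ use $q_s$. Advance the particle as follows.

- If one part is empty, draw a message from the common law, then a next context, and keep $I$.
- Otherwise, draw two messages from a maximal coupling of $p_s$ and $q_s$. If they agree, draw one next context and keep $I$. If they differ, split into particles with intervals $I_{\rm old}$ and $I_{\rm new}$, each following its own message.

Particles never merge. At time $t$ there are at most $2^t$ of them, and their intervals partition $\{0,\dots,n\}$. The particle containing $i$ follows the law of $\pi^i$.

For a function $g$ of a particle, write
$$\langle g\rangle=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\sum_{\text{particles at time }t}g,\qquad V=\langle1\rangle\le n+1.$$
Then $d^i(s)=\langle\mathbf 1\{\text{the context is }s,\ i\in I\}\rangle$.

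Put $\chi^-=\mathbf 1\{j-1\in I\}$ and $\chi^+=\mathbf 1\{j\in I\}$. A particle splits with probability $x=\chi^-\chi^+\tau$. The definition of the load gives
$$\Lambda=\langle\chi^-\rangle\le V.$$
Under (M), summing the constraints and (5) over agents gives
$$\langle\varphi(x)\rangle\le\langle\chi^-\kappa\rangle\le\delta V,\qquad\langle x\rangle\le\langle\chi^-\tau\rangle\le\alpha\Lambda.\tag{6}$$
A particle has $1+x$ children on average. Hence $V=(1-\gamma)+\gamma(V+\langle x\rangle)$, that is,
$$\langle x\rangle=\rho(V-1).\tag{7}$$

Finally, for $y\ge1$, splitting the sum at $\lfloor\log_2y\rfloor$ shows that
$$\sum_t\gamma^t\min\{2^t,y\}\le Cy^\theta.\tag{8}$$
Taking $y=n+1$ gives $\Lambda\le V\le Cn^\theta$ for every stage, with or without a trust region.

### B.2 Upper bounds in Theorem 3.3

If $\alpha<\rho$, then (6) and (7) give $\rho(V-1)\le\alpha V$. This is the upper bound in (2).

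For general $\delta$, equation (7) says that $\langle x-\rho\rangle=-\rho$. With (6), this yields
$$0\le\langle B(x)\rangle\le\eta V+\rho\varphi'(\rho).$$
Thus $V\le C/|\eta|$ when $\eta<0$. By (3), with $\eta_+=\max\{\eta,0\}$, we also have
$$Y:=\langle(x-\rho)^2\rangle\le C_0(1+\eta_+V).\tag{9}$$

We now use the fact that intervals shrink when they split. Fix $0<\ell\le\log_2(n+1)$, and put
$$g=\min\{\log_2|I|,\ell\},\qquad G=\langle\mathbf 1\{|I|>2^\ell\}\rangle.$$
When a particle with $|I|\le2^\ell$ splits, the values of $g$ at its children sum to at most $2g-2$, because $|I_{\rm old}||I_{\rm new}|\le|I|^2/4$. For a larger particle they sum to at most $2g$. Therefore
$$\langle g\rangle\le(1-\gamma)\ell+\gamma\big(\langle(1+x)g\rangle-2\langle x\rangle+2G\big).$$
Divide by $\gamma$, and use $1/\gamma=1+\rho$ and (7):
$$2\rho(V-1)\le\rho\ell+\langle(x-\rho)g\rangle+2G.$$
By Cauchy–Schwarz, $\langle(x-\rho)g\rangle\le\ell\sqrt{YV}\le\rho V+\ell^2Y/(4\rho)$. Hence
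$$V\le2+\ell+\frac{\ell^2Y}{4\rho^2}+\frac{2G}\rho.\tag{10}$$

Choose
$$\ell=\min\Big\{\log_2(n+1),\ \rho\sqrt{2/(C_0\eta_+)}\Big\}.$$
After substituting (9), the coefficient of $V$ on the right of (10) is at most $1/2$. So $V\le C(1+\ell^2+G)$.

If $\ell=\log_2(n+1)$, then $G=0$. Otherwise $\eta>0$. At any time at most $(n+1)2^{-\ell}$ intervals are longer than $2^\ell$, so (8) gives $G\le Cn^\theta e^{-c/\sqrt\eta}$.

Together with $V\le C/|\eta|$ for $\eta<0$, this proves $\Lambda\le C\Psi_c$. Lemma 3.2 gives the same bound for $1+\Delta$. ∎

### B.3 Upper bounds in Theorem 3.4

The bound $P^{\rm seq}\le Cn^\theta$ follows from Lemma 3.2 and $\Lambda\le Cn^\theta$.

Now let $\delta\le\delta_c$, so that $\alpha\le\rho$. By (6) and (7),
$$\langle\chi^-(1-\chi^+)\tau\rangle=\langle\chi^-\tau\rangle-\langle x\rangle\le\rho\Lambda-\rho(V-1)=\rho-\rho\langle1-\chi^-\rangle.$$
Since $\rho<1$ and $\tau\le1$,
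$$\langle|\chi^--\chi^+|\,\tau\rangle\le\rho^{-1}\langle\chi^-(1-\chi^+)\tau\rangle+\langle1-\chi^-\rangle\le1.$$
The left side dominates $\sum_i\sum_{s\in S_i}|d^{i-1}(s)-d^i(s)|\,\tau(s)$. The claim follows from (4) and $|f|\le2A_{\max}\tau$. ∎

## C Lower Bounds by Search Trees

### C.1 The construction

Choose a depth $0\le D\le D_n:=\lfloor\log_2(n+1)\rfloor-1$ and numbers $x_0,\dots,x_{D-1}\in(0,1)$. Put
$$M=2^{D+1}-1\le n,\qquad n'=n+M-1<2n,\qquad N_t=\prod_{t'<t}\gamma(1+x_{t'}).$$

Take a complete binary tree of depth $D$. Number its nodes $1,\dots,M$ so that each node comes after its left subtree and before its right subtree. The prompt is a uniform shift $z\in\{1-M,\dots,n-1\}$, and node $v$ receives the label $v+z$. Each agent occupies each node for exactly one of the $n'$ shifts.

The context records $z$ and the whole history. The episode starts at the root, and a node's label names its speaker.

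- **Inner node at depth $t$.** The speaker says $\mathsf L$ or $\mathsf R$, and the episode moves to that child. Its laws attain the minimum defining $\varphi(x_t)$, so $p(\mathsf L)+q(\mathsf R)=1+x_t$ and $D_{\rm KL}(p\Vert q)=\varphi(x_t)$.
- **Leaf.** The speaker keeps the floor and emits independent signs $\xi_1,\xi_2,\dots$. Their mean is $0$ under $p$ and $\varepsilon=\sqrt{1-e^{-\delta}}$ under $q$. Each message has KL $-\frac12\log(1-\varepsilon^2)=\delta/2$.
- **Label outside $\{1,\dots,n\}$.** Agent $1$ emits a fixed filler message under both its policies. The environment makes the node's draw, using $q$ for labels below $1$ and $p$ for labels above $n$. These steps carry no reward.

Unless stated otherwise, there are two rewards. An agent saying $\mathsf R$ at the root receives $-1$. An agent's second message at a leaf receives $\xi_1(\varepsilon-\xi_2)/2$.

**Lemma C.1 (Feasibility and load).** Suppose that
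$$\sum_{t<D}N_t\big(\varphi(x_t)-\delta\big)\le\delta N_D/2.\tag{11}$$
Then (M) holds, its left side is the same for all agents, and
$$\Lambda\ge(1-\gamma)\frac n{n'}\sum_{t\le D}N_t.$$

*Proof.* Fix an agent $i$ and a node $v$ of depth $t$. Take the shift $z=i-v$ and run $\pi^{i-1}$.

An ancestor with $v$ in its right subtree has label below $i$, so it moves toward $v$ with probability $q(\mathsf R)$. An ancestor with $v$ in its left subtree has label above $i$, so it does so with probability $p(\mathsf L)$. Summing the products over all $v$ of depth $t$ gives $\prod_{t'<t}(1+x_{t'})$.

Thus, under $\pi^{i-1}$, the probability of entering a depth-$t$ node labelled $i$, multiplied by $\gamma^t$, equals $N_t/n'$. Filler steps have zero KL, so
$$w_i\ge\frac{1-\gamma}{n'}\Big(\sum_{t<D}N_t+\frac{N_D}{1-\gamma}\Big),$$
$$\sum_{s\in S_i}d^{i-1}(s)\kappa(s)=\frac{1-\gamma}{n'}\Big(\sum_{t<D}N_t\varphi(x_t)+\frac{\delta N_D}{2(1-\gamma)}\Big).$$
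All three claims follow. ∎

**Lemma C.2 (Returns and surrogates).** Let $D\ge1$. Let $o_i$ be $\gamma^D$ times the probability that $\pi^0$ enters a leaf labelled $i$. Then $\sum_io_i\le\gamma^D$, and
$$J(\pi^i)-J(\pi^{i-1})=-\frac{x_0}{n'},$$
$$L_i^{\rm seq}=-\frac{x_0}{n'}+\frac{\gamma\varepsilon^2}2\frac{N_D}{n'},\qquad L_i^{\rm stale}=-\frac{x_0}{n'}+\frac{\gamma\varepsilon^2}2o_i.$$
In particular, $P^{\rm seq}\ge\gamma\varepsilon^2N_D/4$ and $0\le P^{\rm stale}\le\gamma^D$.

*Proof.* An episode enters only one leaf, so $\sum_io_i\le\gamma^D$.

If the signs have mean $\mu$, the expected leaf reward is $\mu(\varepsilon-\mu)/2$. This vanishes for both $\mu=0$ and $\mu=\varepsilon$. Under every intermediate team, the value on entering any non-root node is therefore zero.

Agent $i$ is at the root with probability $1/n'$, and its update raises the probability of $\mathsf R$ by $x_0$. This gives the term $-x_0/n'$ in all three formulas. At other inner nodes and at filler steps, the function $f$ in (4) is zero.

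Consider a leaf labelled $i$. Under $\pi^{i-1}$, the first sign has advantage $\gamma\varepsilon\xi_1/2$, so $f=\gamma\varepsilon^2/2$. The second has advantage $-\xi_1\xi_2/2$, so $f=-\varepsilon\xi_1/2$. The latter averages to zero under both $d^{i-1}$ and $d^0$, because agent $i$ is not yet updated in either team. Later signs have zero advantage. Substituting in (4) proves the formulas. ∎

### C.2 A two-phase schedule

We use $F\ge0$ fast levels followed by $2k\ge2$ slow levels, so that $D=F+2k$.

**Fast levels.** For $t<F$, take $x_t=1-2^{t-F}$. Since $\sum_{t<F}2^{t-F-1}<1/2$,
$$\tfrac12(2\gamma)^t\le N_t\le(2\gamma)^t\qquad(t\le F).$$
Lemma 3.1 gives $\varphi(x_t)\le(F-t)\log2$. Because $2\gamma>1$, it follows that $\sum_{t<F}N_t\varphi(x_t)\le C_1N_F$.

**Slow levels.** Let $b_0=\min\{\rho,1-\rho\}/12$ and $0<b\le b_0$. Put $y_t=1+b\min\{t,2k-t\}$, and define $x_{F+t}$ by
$$\gamma(1+x_{F+t})=y_{t+1}^2/y_t^2\qquad(0\le t<2k).$$
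Then $N_{F+t}=N_Fy_t^2$ and $N_D=N_F$. Since $\gamma(1+\rho)=1$,
$$x_{F+t}-\rho=\frac{y_{t+1}^2-y_t^2}{\gamma y_t^2},\qquad|x_{F+t}-\rho|\le\frac{6b}{y_t}.$$
Thus $x_{F+t}\in[\rho/2,(1+\rho)/2]$, and (3) gives $y_t^2B(x_{F+t})\le Cb^2$. The sum $\sum_ty_t^2(x_{F+t}-\rho)$ telescopes to zero. Hence
$$\sum_{t<2k}N_{F+t}\big(\varphi(x_{F+t})-\delta\big)\le N_F(C_2b^2k-\eta W),$$
where $W=\sum_{t<2k}y_t^2$ satisfies
$$b^2k^3/3\le W\le4k+4b^2k^3.$$

Condition (11) therefore holds whenever
$$C_1\mathbf 1\{F>0\}+C_2b^2k\le\eta W+\delta/2.\tag{12}$$

### C.3 Lower bounds in Theorem 3.3

It suffices to obtain each term of $\Psi_C$ separately. A stage with no policy change has $\Lambda=1$, which gives the constant term.

**The polynomial term.** Let $\eta>0$. Take $b=b_0$ and $k=\lceil C_3/\sqrt\eta\rceil$, where $C_3^2=3(C_1+C_2b_0^2)/b_0^2$. Then $\eta W\ge(C_1+C_2b_0^2)k$, so (12) holds.

If $D_n\le2k$, then $n^\theta e^{-C/\sqrt\eta}$ is at most a constant for suitable $C$, and there is nothing to prove. Otherwise take $D=D_n$ and $F=D_n-2k\ge1$. Since $2^{D_n}>n/4$,
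$$N_D\ge\tfrac12(2\gamma)^{D_n-2k}\ge c\,n^\theta e^{-C/\sqrt\eta}.\tag{13}$$
Lemma C.1 gives the bound on $\Lambda$. For the gap, use $\Delta\ge P^{\rm seq}-P^{\rm stale}$, Lemma C.2 and $\varepsilon^2\ge1-e^{-\delta_c}$.

**The critical term.** Take $F=0$ and
$$k=\Big\lfloor\min\Big\{\frac{D_n}2,\sqrt{\frac{\delta_c}{64|\eta|}}\Big\}\Big\rfloor.$$
Then $\min\{\log^2n,1/|\eta|\}\le C(k+1)^2$. We may therefore assume $k\ge1$, which forces $|\eta|\le\delta_c/64$.

Let $b=b_1/\sqrt k$, where $b_1=\min\{b_0,\sqrt{\delta_c/(8C_2)}\}$. Then $W\le8k^2$, and
$$C_2b^2k+|\eta|W\le\frac{\delta_c}8+\frac{\delta_c}8\le\frac\delta2.$$
So (12) holds, and Lemma C.1 gives $\Lambda\ge(1-\gamma)W/2\ge ck^2$.

For the gap, keep these policies and replace the rewards. Draw independent uniform signs $e_1,\dots,e_n$. Pay $e_j$ when agent $j$ says $\mathsf R$ at an inner node, and nothing otherwise. Surrogates are linear in the reward, so $L_i^{\rm seq}=\sum_je_jh_{ij}$ with deterministic $h_{ij}$.

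Agent $i$ labels at most one node for each prompt. For the reward that pays only for its own $\mathsf R$, we thus have $f=x_t$ at its depth-$t$ inner nodes and $f=0$ elsewhere on $S_i$. Hence $h_{ii}=\sum_{t<D}N_tx_t/n'$, and
$$\mathbb E\sum_i|L_i^{\rm seq}|\ge\sum_i\mathbb E[e_iL_i^{\rm seq}]=\sum_ih_{ii}\ge\rho W/4.$$
Fix signs that attain at least this value. Since $\sum_i|L_i^{\rm stale}|\le C$, we get $1+\Delta\ge ck^2$.

**The exact limit.** Take $x_t\equiv\alpha$, for which (11) is immediate. If $\alpha<\rho$, let $n\to\infty$ and then $D\to\infty$ in Lemma C.1:
$$\liminf_n\Lambda_n(\delta)\ge\frac{1-\gamma}{1-\gamma(1+\alpha)}=\frac\rho{\rho-\alpha}.\qquad∎$$

### C.4 Proofs of the remaining statements of Section 3.4

**Theorems 3.4 and 3.5.** Fix $\delta>\delta_c$. For large $n$, use the stage in (13), which has $N_D=\Omega(n^\theta)$ and $x_0\ge1/2$. Lemma C.2 gives $P^{\rm seq}=\Omega(n^\theta)$, completing Theorem 3.4.

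Each update lowers the return by $x_0/n'\ge1/(4n)$, which is property 1.

All $L_i^{\rm seq}$ are equal, and they are positive and $\Omega(n^{\theta-1})$ for large $n$. The mixture with weight $\lambda$ is feasible by convexity of KL, and its surrogate is $\lambda L_i^{\rm seq}$. This proves property 2.

Finally, $\gamma^D=2^{D(\theta-1)}\le4n^{\theta-1}$, which bounds $P^{\rm stale}$. An agent with $L_i^{\rm stale}\ge0$ must have $o_i\ge1/(2n)$. There are at most $2n\gamma^D\le8n^\theta$ such agents, which proves property 3. ∎

**Corollary 3.6.** For part 1, the upper bound $P^{\rm seq}\le Cn^\theta$ in B.3 used no trust region. For the lower bound, take the stage of Theorem 3.5 at radius $\delta_c+1$. By Lemma C.1, the left sides of (M) are all equal, and their sum is at most $(\delta_c+1)\Lambda\le Cn^\theta$. Each is therefore at most $Cn^{\theta-1}$, so (U) holds at any fixed radius for large $n$.

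For part 2, the statewise cap implies (M), which settles $\delta\le\delta_c$. If $\delta>\delta_c$, take $x_t\equiv\alpha$ and $D=D_n$. This stage obeys the cap. Since $N_D=(\gamma(1+\alpha))^{D_n}\to\infty$, Lemma C.2 gives $P^{\rm seq}\to\infty$. ∎

## D Random Update Orders

### Proof of Theorem 4.1

Generate one trajectory for each intermediate team from the same sampling noise, independent of $\sigma$ and of the training randomness. Let $T_i$ be the first time at which the speaker under $\pi^{i-1}$ lies outside $\{\sigma(1),\dots,\sigma(i-1)\}$, with $\gamma^\infty=0$. The contexts under $\pi^{i-1}$ and $\pi^n$ coincide up to and including time $T_i$.

Let $\mathcal F_i$ be generated by the sampling noise, the training randomness and $\sigma(1),\dots,\sigma(i)$. The trajectory of $\pi^{i-1}$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the agent $\sigma(i)$ is uniform among the $n-i+1$ remaining agents.

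Let $Z_i$ indicate that $T_i<\infty$ and that the speaker at time $T_i$ is $\sigma(i)$. Then $Z_i$ is $\mathcal F_i$-measurable, and
$$\mathbb E[Z_i\mid\mathcal F_{i-1}]=\frac{\mathbf 1\{T_i<\infty\}}{n-i+1}.\tag{14}$$
No remaining agent speaks before $T_i$, so their combined discounted share of the trajectory is at most $\gamma^{T_i}$. Therefore
$$\mathbb Ew_i\le\frac{\mathbb E\gamma^{T_i}}{n-i+1}=\mathbb E[\gamma^{T_i}Z_i].$$

If $Z_i=1$, then $\sigma(i)$ speaks at time $T_i$ in the trajectory of $\pi^n$. The times $T_i$ with $Z_i=1$ are thus distinct. With $Z=\sum_iZ_i$,
$$\sum_i\gamma^{T_i}Z_i\le\frac{1-\gamma^Z}{1-\gamma}.$$
Successive conditioning in (14) gives $\mathbb E\gamma^Z\ge\prod_{k=1}^n\big(1-\frac{1-\gamma}k\big)$, which proves the bound.

For equality, let agent $1$ speak first, and let each message name the next speaker. Before its update, an agent names itself. After its update, $\sigma(i)$ names the least-numbered agent outside $\{\sigma(1),\dots,\sigma(i)\}$, while $\sigma(n)$ names itself.

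Under $\pi^{i-1}$, the floor moves to strictly later positions in the update order until it reaches a remaining agent, who keeps it. So $T_i<\infty$, and the remaining agents' share is exactly $\gamma^{T_i}$. The agents with $Z_i=1$ are precisely the speakers of $\pi^n$ at times $0,\dots,Z-1$. Every inequality above is therefore an equality. In this example $Z$ has the law of the number of records in a random permutation (Rényi, 1962). ∎
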